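# Self-Generated Tails: A Two-Thirds Law for the Low-Rank Lie-Group Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-rank preconditioner of preconditioned stochastic gradient descent (PSGD), $P=Q^TQ$ with $Q=(I+UV^T)\,\mathrm{diag}(d)$, is designed to match both tails of a Hessian spectrum. It is fitted with a normalized step size $\mu$. We ask whether the tails that it develops come from the Hessian. For Hessians of bounded spread in high dimension $n$, we prove that they come from the update itself. At rank one the algorithm creates one eigenvalue of order $(\mu^2n)^{1/3}$ and one of order $(\mu^2n)^{-1/3}$, and keeps them for any polynomial length of time. The same algorithm without its low-rank factor stays well conditioned. When the diagonal factor is a scalar, we find the exact constants and show that the two eigenvectors miss any fixed set of Hessian outliers. If the ideal preconditioner is the identity, the condition number is asymptotic to $(\pi\mu^2n/2)^{2/3}$. We also prove lower bounds for every rank, every initialization and every rule for updating the diagonal.

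## 1 Introduction

A preconditioner for a large model must be cheap to store and must be learned from noisy measurements. PSGD (Li, 2015; 2019) meets these demands by taking small multiplicative steps on a matrix group. Its general-purpose version (Li, 2022; Pooladzandi & Li, 2024) uses the low-rank approximation (LRA) $Q=(I+UV^T)\,\mathrm{diag}(d)$.

Two features motivate this design. First, $Q^TQ$ can have eigenvalues far above and far below its bulk, so it can compensate for outliers at both ends of the Hessian spectrum. Second, each update is divided by its own norm, so that one default step size can serve many problems.

The first feature concerns what the family can represent. It leaves open what the update actually puts into the two tails. We therefore ask: *where do the tails of the fitted preconditioner come from?*

**Contributions.** Our main finding is that *the normalized LRA update generates both tails on its own, at a size set by $\mu^2n$.*

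**An exact law:** For $Q=\rho(I+UV^T)$ of rank one, we determine the limiting size and direction of both tails (Section 3.1). The effect occurs even with exact Hessian-vector products.

**The complete algorithm:** We prove the same two-thirds law, up to constants, for the rank-one algorithm of Pooladzandi & Li (2024) with its diagonal update included. At a fixed step size, raising the rank from zero to one raises the condition number from $O(1)$ to order $n^{2/3}$ (Section 3.2).

**Every rank:** We prove that no initialization and no rule for the diagonal prevents the growth. At rank $r$, keeping the condition number bounded requires $\mu=O(\sqrt{r/n})$ (Section 3.3).

## 2 Related Work and Background

### 2.1 Notations

Let $H$ be a symmetric $n\times n$ Hessian. Each update draws a probe $v\sim\mathcal N(0,I)$, a noise $\varepsilon\sim\mathcal N(0,\Sigma)$ and a fair coin, independently of each other and of the past. It observes $h=Hv+\varepsilon$. This is the model of Pooladzandi & Li (2024), with the noise taken to be Gaussian.

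Put $A=H^2+\Sigma$. The fitting criterion $\mathrm{tr}(PA+P^{-1})$ is minimized by $P=A^{-1/2}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\kappa$ for the ratio of the largest to the smallest eigenvalue.

### 2.2 The LRA Update

Let $U,V\in\mathbb R^{n\times r}$ be nonzero, with $R=I+UV^T$ invertible. Let $D=\mathrm{diag}(d)\succ0$, and set
$$Q=RD,\quad P=Q^TQ,\quad a=Qh,\quad b=Q^{-T}v,\quad \Gamma=aa^T-bb^T .$$
Algorithm 2 of Pooladzandi & Li (2024) updates the diagonal by
$$d\leftarrow d-\mu\,\frac{d\odot\nabla}{\|\nabla\|_\infty},\qquad \nabla=(Ph)\odot h-v\odot(P^{-1}v).\tag{1}$$
The coin then selects a *$U$-step* or a *$V$-step*:
$$U\leftarrow U-\mu\frac{\Gamma V(I+V^TU)}{\|\Gamma VV^T\|}\qquad\text{or}\qquad V\leftarrow V-\mu\frac{(I+VU^T)\Gamma U}{\|UU^T\Gamma\|}.\tag{2}$$
All right-hand sides use the state before the update. In terms of $R$, rule (2) reads
$$R\leftarrow(I-\mu G)R,\qquad G=\frac{\Gamma VV^T}{\|\Gamma VV^T\|}\quad\text{or}\quad G=\frac{UU^T\Gamma}{\|UU^T\Gamma\|}.\tag{3}$$
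Our results also hold with the Frobenius norm in these denominators, as in that paper's implementation. Throughout, $0<\mu\le1/8$.

### 2.3 Earlier Analyses

Li (2022) and Pooladzandi & Li (2024) show that the LRA family can represent both tails. The convergence analysis in the latter paper concerns the general linear group and a sufficiently small step. Li (2024) proves strong convexity of the criterion on that group modulo rotations. Doğan, Ergür & Tsigaridas (2025) treat optimal preconditioning over symmetric subgroups through geodesic convexity. To our knowledge, the spectrum produced by (2) has not been determined before.

That high-dimensional noise can compete with the mean gradient is well known for online learning (Saad & Solla, 1995; Wang, Mattingly & Lu, 2017; Ben Arous, Gheissari & Jagannath, 2022). We borrow from these works the method of following a few summary statistics. Here the step is divided by its own random norm, the statistics diverge with $n$, and they must be controlled far beyond their relaxation time. Our excursion bounds use the exponential drift method of Hajek (1982). Our potential for general rank is the Gaussian form of the total correlation of Watanabe (1960).

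## 3 The Tails of the LRA Preconditioner

The size and the time scale of the tails are
$$\ell=\Big(\frac{\pi\mu^2n}{2}\Big)^{1/3},\qquad t_*=\frac{\ell}{\mu^2}.$$
Here is the heuristic behind them. Let $s=\|UV^T\|$. Each step adds a perturbation of size about $\mu$ in an almost fresh direction, which raises $s^2$ by about $\mu^2$. The restoring part of the step lowers $s^2$ by only about $\mu s^3/\sqrt n$. The two balance at $s^2\approx\ell$, where $R^TR$ has eigenvalues of order $s^2$ and $s^{-2}$.

Sections 3.1 and 3.2 share the following setting.

**Setting (S).** Fix $K\ge1$, $B\ge2$ and $\epsilon>0$, and let $n\to\infty$. The rank is $r=1$, and $n^{-1/2+\epsilon}\le\mu\le1/8$. The matrices $H,\Sigma$ do not depend on time, and $K^{-1}I\preceq A\preceq KI$. Initially $\|U_0V_0^T\|\le K$, and $\det R_0$ and the entries of $d_0$ lie in $[1/K,K]$.

### 3.1 Exact Size and Direction of the Tails

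We begin with the model $Q=\rho(I+UV^T)$. Let $w_+$ and $w_-$ be unit eigenvectors of $P_t$ for its largest and smallest eigenvalues, and put
$$\gamma=\frac{\sqrt{n\,\mathrm{tr}A^2}}{\mathrm{tr}A}.$$

**Proposition 3.1.** *Assume (S) and $\mathrm{tr}A-(\mathrm{tr}H)^2/n\ge n/K$. Run (2) with $D_t=\rho_tI$, where $\rho_t\in[1/K,K]$ is any function of the past. Let $M$ be a deterministic symmetric matrix with $\|M\|\le1$.*

*For every $\iota>0$ there is a constant $C$ such that, with probability tending to one, the following hold up to an additive error $\iota$ for all $Ct_*\le t\le n^B$:*
$$\frac{\lambda_{\max}(P_t)}{\rho_t^2\,\ell}=\frac1{\gamma^2}\Big(\frac{1+\gamma^2}{2}\Big)^{2/3},\qquad \frac{\rho_t^2}{\ell\,\lambda_{\min}(P_t)}=\Big(\frac{1+\gamma^2}{2}\Big)^{2/3},$$
$$w_+^TMw_+=\frac{\mathrm{tr}(MA)}{\mathrm{tr}A},\qquad w_-^TMw_-=\frac{\mathrm{tr}M}{n}.$$
*On the same event, $\kappa(P_t)\le C\ell^2$ for all $t\le n^B$.*

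The proof is in Appendix A. The trace assumption says only that $h$ is not close to a scalar multiple of $v$.

*Example 1: an identity target.* Take $H=I/\sqrt2$ and $\Sigma=I/2$. Then $A=I$, so the ideal preconditioner is $I$. However close to $I$ we start, the condition number climbs to $(1+o(1))(\pi\mu^2n/2)^{2/3}$.

*Example 2: a Hessian with two tails.* Take $\Sigma=0$. Let $H$ have one eigenvalue $10^{3}$, one eigenvalue $10^{-3}$, and the rest split evenly between $1$ and $2$. Let $M$ project onto the two outlying eigenvectors. Then both $w_\pm^TMw_\pm$ tend to zero. The preconditioner has two large tails, and both are asymptotically orthogonal to the tails of the Hessian.

### 3.2 The Complete Algorithm

One might expect the diagonal update to absorb the growth. The next result shows that it does not.

**Proposition 3.2.** *Assume (S), $\Sigma\succeq K^{-1}I$ and $\max_i\sum_j|A_{ij}|\le K$. Assume also that $\|U_0\|_\infty\le n^{-2/5}\|U_0\|$ and $\|V_0\|_\infty\le n^{-2/5}\|V_0\|$. Run (1) and (2).*

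*There is a constant $C=C(K,B)$ such that, with probability tending to one, for all $8t_*\le t\le n^B$,*
$$\frac\ell C\le\lambda_{\max}(P_t)\le C\ell,\qquad \frac1{C\ell}\le\lambda_{\min}(P_t)\le\frac C\ell ,$$
*and the other $n-2$ eigenvalues lie in $[1/C,C]$. In particular, $\kappa(P_t)=\Theta((\mu^2n)^{2/3})$.*

*If instead $R=I$ and only (1) is run, then with probability tending to one all eigenvalues lie in $[1/C,C]$ for all $t\le n^B$.*

The proof is in Appendix B. Gaussian initial directions satisfy the condition on $U_0,V_0$ with probability tending to one. The row-sum condition holds, for a suitable $K$, for bounded matrices of bounded bandwidth. The preconditioned spread $\kappa(P_tA^{1/2})$ is within a factor $K$ of $\kappa(P_t)$, so it obeys the same law.

### 3.3 Every Rank and Every Diagonal Rule

Our last result is not asymptotic. It lets $H$ and $\Sigma$ change with the past, as they do in training. It also lets (1) be replaced by any rule that keeps $d$ positive and does not see future samples.

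**Proposition 3.3.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\Sigma\succ0$ and $\|A\|\le K\lambda_{\min}(\Sigma)$ at every step. Run (2) at any rank $r$, from any initial state, with any diagonal rule.*

*(a) If $1\le k\le c\,(\mu^2n/(Kr))^{1/3}$, the expected time until $\kappa(P_t)>k$ is at most $Crk/\mu^2$.*

*(b) If $1\le k\le c\,(\mu^2n/(Kr^3))^{2/3}$, the expected time until $\kappa(P_t)\kappa(D_t^2)>k$ is at most $Cr\sqrt k/\mu^2$.*

The proof is in Appendix C. Since the initial state is arbitrary, these thresholds are almost surely exceeded infinitely often.

The exponent $2/3$ in (b) is optimal by the last assertion of Proposition 3.1. This holds at every fixed rank, because zero columns appended to $U$ and $V$ remain zero.

## 4 Practical Considerations

**Step size.** By Proposition 3.3(a), keeping $\kappa(P_t)\le k$ requires $\mu=O(\sqrt{Krk^3/n})$. At rank one, $\mu=n^{-1/2+\epsilon}$ gives a condition number of order $n^{4\epsilon/3}$. The diagonal rule, in contrast, tolerates a constant step. This argues for giving the two factors separate step sizes.

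**Magnitudes.** The table evaluates the limit formula of Example 1 at $n=10^7$, for two step sizes used by Pooladzandi & Li (2024). These values are not measurements.

| $\mu$ | tail size $\ell$ | condition number $\ell^2$ | time scale $t_*$ |
|---|---|---|---|
| $0.1$ | $54$ | $2900$ | $5.4\times10^3$ |
| $0.01$ | $11.6$ | $135$ | $1.2\times10^5$ |

That paper reports that the top eigenvalue of $P$ often rises and then saturates, and that a smaller fitting step helps on transformers. Both observations are consistent with our results, although we do not claim to have identified their cause.

**Scope.** Propositions 3.1 and 3.2 allow Hessian outliers of any fixed size. They do not cover outliers that grow with $n$, which the update may well learn. At higher rank we prove that large condition numbers recur, but not that they persist. We do not analyze other normalizations, such as the one that Li (2024) uses on the general linear group.

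## 5 Conclusion

The LRA preconditioner can represent both tails of a Hessian, but its normalized update also creates tails of its own. For Hessians of bounded spread, these dominate once $\mu^2n$ is large. At rank one they produce a condition number of order $(\mu^2n)^{2/3}$. Normalizing the step therefore does not remove its dependence on the dimension.

## Appendix A: On the Rank-One Dynamics

Sections A.1–A.3 apply under the hypotheses of either Proposition 3.1 or Proposition 3.2. A prime denotes the value after one step, and $\Delta Z=Z'-Z$. One-step expectations are conditional on the past.

### A.1 Exact recursions

Put
$$p=\frac U{\|U\|},\quad q=\frac V{\|V\|},\quad s=\|U\|\|V\|,\quad m=\det R=1+s\,p^Tq,\quad x=sq,\quad y=\frac smp .$$
Then $R=I+px^T$ and $R^{-T}=I-qy^T$. The vectors $\tilde h=Dh$ and $\tilde v=D^{-1}v$ have covariances $A_1=DAD$ and $A_2=D^{-2}$. With $\xi=x^T\tilde h$ and $\psi=y^T\tilde v$,
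$$a=\tilde h+\xi p,\qquad b=\tilde v-\psi q .$$

In a $V$-step, set $e=\Gamma p/\|\Gamma p\|$ and $\theta=\mu e^Tp$. Then $G=pe^T$, and (3) gives
$$p'=p,\qquad s'q'=(1-\theta)x-\mu e,\qquad m'=(1-\theta)m.\tag{4}$$
In a $U$-step, set $e=\Gamma q/\|\Gamma q\|$ and $\theta=-\mu e^Tq$. Then $G=eq^T$, and
$$q'=q,\qquad s'p'=m(y-\mu e),\qquad m'=(1+\theta)m.\tag{5}$$

Let $z=s^2/\ell$ and $\delta=1/t_*=\mu^2/\ell$. We will use
$$\mu\sqrt{2/(\pi n)}=\delta/\sqrt\ell,\qquad n^{2\epsilon/3}\le\ell\le n^{1/3}.$$

### A.2 One step

Fix constants $L\ge K$ and $\Lambda$. Call a state *admissible* if
$$d\in[1/L,L]^n,\qquad m\in[1/\Lambda,\Lambda],\qquad z\le\Lambda.$$
We stop the process at the first inadmissible state or at time $n^B$. All estimates are uniform over admissible states. The notation $\tilde O$ hides constants depending on $K,L,\Lambda$ and fixed powers of $\log n$.

Let $\mathcal M$ consist of $I$, $A/K$ and, in Proposition 3.1, the test matrix. Call a step *regular* if both of the following hold for all $M\in\mathcal M$.

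- The coordinates of $\tilde h$ and $\tilde v$, and their inner products with $Mp$ and $Mq$, are at most $\log n$ in absolute value.
- The forms $\tilde h^TM\tilde h$, $\tilde v^TM\tilde v$ and $\tilde h^T\tilde v$ are within $\sqrt n\log n$ of their means.

Each form is a sum of at most $2n$ independent $\chi^2_1$ variables with bounded weights. By Gaussian tails and Bernstein's inequality, a step is irregular with probability at most $e^{-c\log^2n}$. So all steps before stopping are regular, with probability tending to one.

**Claim A.1.** *On a regular $V$-step, with $\phi=\min(1,1/|\xi|)$,*
$$e=\frac{\operatorname{sign}\xi}{\sqrt{\mathrm{tr}A_1}}\,a+\tilde O\Big(\frac\phi{\sqrt n}\Big)a+\tilde O\Big(\frac\phi{\sqrt n}\Big)b,\qquad \theta=\frac{\mu|\xi|}{\sqrt{\mathrm{tr}A_1}}+\tilde O\Big(\frac\delta{\sqrt\ell}\Big).\tag{6}$$
*On a regular $U$-step the same holds with $(b,a,\psi,A_2)$ in place of $(a,b,\xi,A_1)$. In both cases $\theta=\tilde O(\delta)$, $\mathbb E\phi=\tilde O(1/(1+s))$, and*
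$$\mu s\,w^Te=\tilde O(\mu^2/\sqrt\ell)\qquad\text{for }w\in\{Mp,Mq:M\in\mathcal M\}.\tag{7}$$

*Proof.* The mean Gram matrix of $(\tilde h,\tilde v)$ has trace $O(n)$ and determinant $\mathrm{tr}A_2\cdot\min_c\mathbb E\|\tilde h-c\tilde v\|^2$. This minimum equals $\rho^2(\mathrm{tr}A-(\mathrm{tr}H)^2/n)$ in Proposition 3.1. It is at least $\mathrm{tr}(D\Sigma D)$ in Proposition 3.2. In either case both eigenvalues have order $n$.

Since $\xi,\psi=\tilde O(\sqrt\ell)$, the Gram matrix of $(a,b)$ differs from this one by $\tilde O(\sqrt n)$. Hence a unit vector in the span of $a,b$ has coefficients $O(n^{-1/2})$. This gives $w^Te=\tilde O(\sqrt{\ell/n})$, and (7) follows.

Because $s\,p^Tq=m-1$ is bounded,
$$a^Tp=\xi+\tilde O(1),\quad b^Tp=\tilde O(1),\quad a^Tq=\tilde O(1),\quad b^Tq=-\psi+\tilde O(1).$$
Therefore $\Gamma p=(\xi+\tilde O(1))a+\tilde O(1)b$ and $\Gamma q=(\psi+\tilde O(1))b+\tilde O(1)a$. Both vectors are almost surely nonzero.

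If $|\xi|$ exceeds a large enough power of $\log n$, then $\|\Gamma p\|=|\xi|\sqrt{\mathrm{tr}A_1}\,(1+\tilde O(\phi))$, which gives the formula for $e$. Otherwise that formula only asserts that the coefficients are $\tilde O(n^{-1/2})$, which we have shown. The formula for $\theta$ follows from $\phi|\xi|\le1$. The $U$-step is identical.

Finally, $\xi$ and $\psi$ are centered Gaussians with standard deviation of order $s$. Thus $\mathbb E\phi=O(\log(2+s)/(1+s))$. ∎

Say that a statistic $Z$ *has drift* $f$ if $\Delta Z=\tilde O(\delta)$ on regular steps and $\mathbb E[\Delta Z\,\mathbf 1_{\rm regular}]=\delta(f+o(1))$. Define
$$\gamma_1=\sqrt{\frac{n\,q^TA_1q}{\mathrm{tr}A_1}},\qquad \gamma_2=\sqrt{\frac{n\,p^TA_2p}{\mathrm{tr}A_2}} .$$
Both lie in $[1/g,g]$, where $g=KL^2$.

By (6), the mean of $\theta$ is $\delta(\gamma_1\sqrt z+o(1))$ in a $V$-step and $\delta(\gamma_2\sqrt z/m+o(1))$ in a $U$-step. By (4), (5) and (7), $\Delta z$ is respectively $\delta-2\theta z+o(\delta)$ and $m^2\delta+o(\delta)$. Averaging over the coin gives
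$$\text{drift of }z=\frac{1+m^2}2-\gamma_1z^{3/2},\qquad \text{drift of }m=\frac{\sqrt z}2(\gamma_2-\gamma_1m).\tag{8}$$

### A.3 Confinement

**Claim A.2.** *Suppose $Z$ has drift $f_t$ from time $t_0$ on. With probability tending to one, for all $t_0\le t_1\le t_2$ up to and including the stopping time,*
$$\Big|Z_{t_2}-Z_{t_1}-\delta\sum_{t_1\le t<t_2}f_t\Big|\le o(1)\,\big(1+\delta(t_2-t_1)\big).\tag{9}$$
*If moreover $f_t\le-c<0$ whenever $Z_t\ge\bar Z$, for a constant $c$, then*
$$Z_t\le\max\{\bar Z,\ Z_{t_0}-c\delta(t-t_0)/2\}+o(1).$$
*The corresponding lower bound holds by applying this to $-Z$.*

*Proof.* On a window of at most $t_*$ steps, Azuma's inequality bounds the martingale part by $\delta^{1/4}$, except with probability $2\exp(-\delta^{-1/2}/\tilde O(1))$. Take a union bound over all such windows, and split longer intervals into windows. This proves (9). For the second assertion, apply (9) from the step after the last time at which $Z<\bar Z$, or from $t_0$ if there is no such time. ∎

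We apply the claim three times to (8).

1. The drift of $z$ is at least $1/4$ when $z\le z_-:=(4g)^{-2/3}$. Hence $z\ge z_-/2$ from time $8t_*$ on.
2. Let $\bar m=2g^2$. Outside $[1/\bar m,\bar m]$ the drift of $m$ points inward, and after time $8t_*$ it does so by a constant margin. Use (9) before that time and the second assertion afterwards. Then $m$ stays within $o(1)$ of this interval.
3. Consequently, the drift of $z$ is at most $-1$ when $z\ge z_+:=(g(1+\bar m^2))^{2/3}$. Hence $z\le z_++o(1)$ throughout.

Choose $\Lambda=2\max(\bar m,z_+)$. With probability tending to one, admissibility can then fail only through $d$.

The matrix $R^TR$ is the identity on the orthogonal complement of $p,q$. In operator norm,
$$R^TR=xx^T+O(\sqrt\ell),\qquad (R^TR)^{-1}=yy^T+O(\sqrt\ell).\tag{10}$$
After time $8t_*$, its extreme eigenvalues are therefore $(1+o(1))\ell z$ and $(1+o(1))m^2/(\ell z)$. Up to sign, their eigenvectors are $q+o(1)$ and $p+o(1)$.

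### A.4 Proof of Proposition 3.1

Take $L=K$. Then the process is not stopped early, and (10) gives $\kappa(P_t)\le C\ell^2$ throughout.

Let $t\ge8t_*$, $M\in\mathcal M$ and $Z=q^TMq$. A $U$-step leaves $Z$ unchanged. In a $V$-step, use $x^T(M-ZI)x=0$ together with (4) and (7):
$$\Delta Z=\frac{\mu^2e^T(M-ZI)e-2\mu(1-\theta)x^T(M-ZI)e}{s'^2}=\frac\delta z\big(e^TMe-Z+o(1)\big).$$
By (6), $e^TMe=\mathrm{tr}(MA)/\mathrm{tr}A+\tilde O(\phi)$, and now $\mathbb E\phi=\tilde O(\ell^{-1/2})$. The same computation applies to $p$ in a $U$-step. So $q^TMq$ and $p^TMp$ have drifts
$$\frac1{2z}\Big(\frac{\mathrm{tr}(MA)}{\mathrm{tr}A}-q^TMq\Big)\qquad\text{and}\qquad\frac{m^2}{2z}\Big(\frac{\mathrm{tr}M}n-p^TMp\Big).$$
By Claim A.2, each statistic enters any fixed neighborhood of its target within $O(t_*)$ steps and stays there.

Taking $M=A/K$ shows that $\gamma_1$ approaches $\gamma$ in this sense. Also $\gamma_2=1$. By (8) and Claim A.2, $m$ then approaches $1/\gamma$. After that, $z$ approaches the root of $\gamma z^{3/2}=(1+\gamma^{-2})/2$, which is
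$$z=\gamma^{-2}\big((1+\gamma^2)/2\big)^{2/3}.$$
Now (10) gives all four formulas. ∎

## Appendix B: Control of the Diagonal Factor

To prove Proposition 3.2, it suffices to find $L=L(K,B)$ for which $d$ stays in $[1/L,L]^n$. Indeed, each ordered eigenvalue of $P=DR^TRD$ is then within a factor $L^2$ of that of $R^TR$, and Section A.3 applies.

Put $u=\ell^{-6/5}\ge n^{-2/5}$. We also stop the process when $\|p\|_\infty$ or $\|q\|_\infty$ exceeds $3u$.

### B.1 The low-rank factor has small coordinates

Consider a regular $V$-step. Put $\omega=\mu/\sqrt{s^2+\mu^2}$, so that $\mu/(1+s)\le\omega\le1$. By (4), $q'$ is the normalization of $x-\mu e/(1-\theta)$. By (7), this vector has squared norm $s^2+\mu^2(1+\tilde O(\ell^{-1/2}))$. Hence
$$q_i'=\lambda q_i-\omega\tilde e_i,\qquad 0\le\lambda\le1-\omega^2/3,\qquad \tilde e_i=e_i\big(1+\tilde O(\ell^{-1/2})\big).$$
From (6) and $|p_i|,|q_i|\le3u$,
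$$\sqrt{\mathrm{tr}A_1}\;\tilde e_i=\operatorname{sign}(\xi)\tilde h_i+\tilde O(\phi+\ell^{-1/2}).$$
Gaussian regression and the row-sum bound give
$$\mathbb E[\operatorname{sign}(\xi)\tilde h_i]=\sqrt{2/\pi}\,\frac{(A_1q)_i}{\sqrt{q^TA_1q}}=O(u).$$

Set $\tilde e_i=0$ on irregular steps. Then $|\tilde e_i|\le b_0$ for a deterministic $b_0=\tilde O(n^{-1/2})$, and
$$|\mathbb E\tilde e_i|=\tilde O\Big(\frac1{(1+s)\sqrt n}\Big)=\omega\,\tilde O(\ell^{-3/2})\le\frac{\omega u}6 .$$
Let $\beta=u/(3b_0^2)$. If $q_i\ge u$, Hoeffding's lemma yields
$$\mathbb E\big[\exp(\beta\Delta q_i)\mathbf 1_{\rm regular}\big]\le\exp\Big(-\frac{\beta\omega^2u}3+\frac{\beta\omega^2u}6+\frac{\beta^2\omega^2b_0^2}2\Big)=1 .$$

A $U$-step does not change $q$. So $\exp(\beta q_i)$, set to zero after an irregular step, is a supermartingale during each excursion above $u$. An excursion starts below $u+b_0\le2u$. It therefore reaches $3u$ with probability at most $\exp(-\beta u)$, which is smaller than every power of $1/n$.

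Take a union bound over coordinates, signs and starting times. The argument for $p$ is the same, using (5) and the diagonal matrix $A_2$. Thus, for every fixed $L$, the additional stopping rule is triggered with probability tending to zero.

### B.2 The normalizer in (1) has order $\log n$

We have $R^TR\tilde h=\tilde h+\xi p+(p^Ta)x$ and $(R^TR)^{-1}\tilde v=\tilde v-\psi q-(q^Tb)y$. On a regular step, the corrections to $\tilde h$ and $\tilde v$ have coordinates $\tilde O(\ell u)=\tilde O(\ell^{-1/5})$. Hence, uniformly in $i$,
$$\nabla_i=d_i^2h_i^2-d_i^{-2}v_i^2+o(1).\tag{11}$$
We claim that there are $c_1,C_1>0$, depending only on $K$ and $B$, such that each step satisfies
$$c_1\log n\le\|\nabla\|_\infty\le C_1L^2\log n\tag{12}$$
except with probability $O(n^{-B-1})$. The upper bound follows from Gaussian tails.

For the lower bound, note that $\Sigma\succeq K^{-1}I$ and $\|H\|\le\sqrt K$. So the covariance of $(h,v)$ is at least $\sigma^2I_{2n}$ for some $\sigma=\sigma(K)>0$. Write $(h,v)$ as a Gaussian vector plus an independent $\mathcal N(0,\sigma^2I_{2n})$ vector. For each $i$, reserve the $h_i$-coordinate of the second vector if $d_i\ge1$, and its $v_i$-coordinate otherwise. Condition on everything except the $n$ reserved variables.

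Let $c_1=\sigma^2/8$. The inequality $|d_i^2h_i^2-d_i^{-2}v_i^2|\le2c_1\log n$ confines the $i$th reserved variable to a set of Lebesgue measure at most $2\sigma\sqrt{(\log n)/2}$. Among sets of that measure, a centered interval has the largest Gaussian probability. So the inequality fails with probability at least $n^{-1/2}$ for large $n$. By independence, it holds for every $i$ with probability at most $e^{-\sqrt n}$. This proves (12).

### B.3 The diagonal stays bounded

Consider a regular step satisfying (12). Write $d_i'=d_i(1-w)$, where $w=\mu\nabla_i/\|\nabla\|_\infty$ and $|w|\le1/8$.

If $d_i\ge L/4$, then (11), (12) and $\log(1-w)\le-w$ give, for large $n$,
$$\Delta\log d_i\le\frac{\mu W}{\log n},\qquad W=\frac{2(16v_i^2+1)}{c_1L^2}-\frac{h_i^2}{32C_1}.$$
If $1/d_i\ge L/4$, the same bound holds for $\Delta\log(1/d_i)$ with $h_i$ and $v_i$ exchanged. Here we use $-\log(1-w)\le\max(2w,w/2)$.

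The variances of $h_i$ and $v_i$ lie in $[1/K,K]$. Apply Cauchy–Schwarz to the two terms of $W$ in $\mathbb E\exp((B+2)W)$. The first factor tends to one as $L\to\infty$. The second is below one by a fixed margin. We may therefore fix $L\ge4K$, depending only on $K$ and $B$, so that $\mathbb E\exp((B+2)W)\le1$ in both cases. By Jensen's inequality, $\mathbb E\exp((B+2)\mu W)\le1$ as well.

Thus $(d_i^{\pm1})^{(B+2)\log n}$, set to zero after an exceptional step, is a supermartingale during each excursion of $d_i^{\pm1}$ above $L/4$. An excursion starts below $L/3$, so it passes $L$ with probability at most $n^{-B-2}$. A union bound over coordinates, signs and starting times completes the proof.

When $R=I$, (11) holds without an error term. Sections B.2 and B.3 then prove the last assertion of Proposition 3.2. ∎

## Appendix C: Lower Bounds at Every Rank

In this appendix $C$ denotes an absolute constant that may change from line to line. For small $c$, the hypotheses of Proposition 3.3 force $n\ge4r$. Since $\Sigma\succ0$, the vectors $a,b$ almost surely span a plane that misses any given nonzero vector. Hence the steps are well defined, and $U,V$ remain nonzero.

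### C.1 The update plane is spread out

Let $\Pi$ be the orthogonal projector onto the span of $a,b$. Put
$$\nu=\max\Big\{\frac{\|P\|}{\mathrm{tr}P},\ \frac{\|P^{-1}\|}{\mathrm{tr}P^{-1}}\Big\}.$$

**Claim C.1.** *We have $\mathbb E\,\Pi\preceq\eta I$, where $\eta=CK\nu$.*

*Proof.* We may assume $\nu\le1/2$. A Gaussian vector $f$ with covariance $\Xi$ and any mean satisfies $\mathrm{Var}\|f\|^2\le4\|\Xi\|\,\mathbb E\|f\|^2$. We combine this with Chebyshev's inequality. Fix a unit vector $w$, and let hats denote normalization.

First, $\|b\|^2\ge\frac12\mathrm{tr}P^{-1}$ except with probability $16\nu$. Hence $\mathbb E(w^T\hat b)^2\le18\nu$.

Next let $\sigma^2=\lambda_{\min}(\Sigma)$ and $f=a-\hat b\hat b^Ta$. Given $v$, the vector $f$ is Gaussian. Its covariance has norm at most $K\sigma^2\|P\|$ and trace at least $\sigma^2(\mathrm{tr}P-\|P\|)\ge\frac12\sigma^2\mathrm{tr}P$. So $\|f\|^2\ge\frac14\sigma^2\mathrm{tr}P$ except with probability $32K\nu$. Also $\|a\|^2\le2K\sigma^2\mathrm{tr}P$ except with probability $4\nu$.

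Outside these two events,
$$(w^T\hat f)^2\le\frac{8(w^Ta)^2}{\sigma^2\mathrm{tr}P}+16K(w^T\hat b)^2 .$$
The right side has mean at most $CK\nu$. Since $\Pi=\hat b\hat b^T+\hat f\hat f^T$, the claim follows. ∎

### C.2 A potential that the diagonal cannot change

For an invertible matrix $W$, let $u_1,\dots,u_n$ be its normalized columns. Define
$$S=\sum_iu_iu_i^T,\qquad T(W)=-\log\det S .$$
Rescaling columns does not change $T$. Therefore $T(Q)$ and $T(Q^{-T})$ are unaffected by the diagonal rule.

Let $\varphi(x)=x-1-\log x$. Since $\mathrm{tr}S=n$, we have $T=\sum_j\varphi(\lambda_j(S))\ge0$. It follows that $\|S\|\le2(1+T)$, and that $S$ has at most $6T$ eigenvalues below $1/2$.

For any positive diagonal matrix $\Omega$, applying $\log x\le x-1$ to $(W^TW)_{ii}/\Omega_{ii}$ gives
$$T(W)\le\sum_j\varphi\big(\lambda_j(\Omega^{-1}W^TW)\big).\tag{13}$$

**Claim C.2.** *Suppose $r\eta\le1$. Let $W=Q$ with $\chi$ the indicator of a $V$-step, or $W=Q^{-T}$ with $\chi$ the indicator of a $U$-step. Then*
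$$\Delta T\ge\frac{\mu^2}{10}\chi-\zeta,\qquad\text{where }\zeta\ge0\text{ and }\ \mathbb E\zeta\le C\mu\big(\sqrt{r\eta}\,\|S\|+\eta T\big).$$

*Proof.* Up to column scaling, $W'=(I+F)W$. Here $F=-\mu G$ in the first case and $F=\mu[G(I-\mu G)^{-1}]^T$ in the second. In both cases
$$\|F\|\le2\mu\le\tfrac14,\qquad \mu/2\le\|F\|_F\le3\mu .$$
Let $J$ project onto the span of the columns of $U$ and $V$, so $\mathrm{rank}\,J\le2r$. The matrix $G(I-\mu G)^{-1}$ has the same row and column spaces as $G$. Hence $F=JF\Pi$ when $\chi=1$, and $F=\Pi FJ$ when $\chi=0$.

By definition,
$$\Delta T=\sum_i\log\big(1+2u_i^TFu_i+\|Fu_i\|^2\big)-2\log\det(I+F).$$
Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the $i$th term is at least
$$2u_i^TFu_i+\tfrac78\|Fu_i\|^2-8(u_i^TFu_i)^2 .$$
The nonzero eigenvalues of $F$ are those of $\Pi JF$ or of $FJ\Pi$, according to the value of $\chi$. Schur's inequality then gives
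$$2\log\det(I+F)\le2\,\mathrm{tr}F+\sum_j|\lambda_j(F)|^2\le2\,\mathrm{tr}F+\|F\|^2\|\Pi J\|_F^2 .$$
Combining these bounds,
$$\Delta T\ge2\,\mathrm{tr}\big(F(S-I)\big)+\tfrac78\mathrm{tr}(FSF^T)-8\sum_i(u_i^TFu_i)^2-\|F\|^2\|\Pi J\|_F^2 .$$

Let $N$ be the spectral projector of $S$ on $(0,1/2)$. The term $\mathrm{tr}(FSF^T)$ is nonnegative. When $\chi=1$, it is at least $\frac12\|F\|_F^2-\frac12\|F\|^2\|\Pi N\|_F^2$. So the asserted inequality holds with
$$\zeta=6\mu\|\Pi(S-I)J\|_F+4\mu^2\Big(8\sum_i\|Ju_i\|^2\|\Pi u_i\|^2+\|\Pi J\|_F^2+\|\Pi N\|_F^2\Big).$$
The matrices $S,J,N$ are determined by the past, and $\|S-I\|\le\|S\|$ because $\|S\|\ge1$. By Claim C.1,
$$\mathbb E\zeta\le6\mu\sqrt{2r\eta}\,\|S\|+4\mu^2\eta\,(16r\|S\|+2r+6T).$$
Since $r\eta\le1$, this proves the claim. ∎

### C.3 Proof of Proposition 3.3

Both parts use the following elementary bound. Suppose that before a stopping time $\tau$ we have $0\le\Phi_t\le\Phi_*$ and $\Delta\Phi_t\ge Y_t$, where $Y_t\le1$ has conditional mean at least $y>0$. Then $\sum_{t<\min(\tau,j)}Y_t\le\Phi_*+1$ for every $j$. Taking expectations and letting $j\to\infty$ gives
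$$\mathbb E\tau\le(\Phi_*+1)/y.\tag{14}$$
We also use that $P-D^2$ and $P^{-1}-D^{-2}$ have rank at most $2r$.

**Part (a).** Suppose $\kappa(P)\le k$, and take $W=Q$. Then $\nu\le k/n$ and $\|S\|\le\|P\|/\min_iP_{ii}\le k$.

By interlacing, at most $4r$ entries of $D^2$ lie outside $[\lambda_{\min}(P),\lambda_{\max}(P)]$. Clip them to this interval, and call the result $\Omega$. Then $\Omega^{-1}P$ has at most $6r$ eigenvalues different from one, all in $[1/k,k]$. By (13), $T(Q)\le6rk$.

For small $c$ we have $r\eta\le1$, and Claim C.2 gives
$$\mathbb E\zeta\le C\mu\Big(\sqrt{Krk^3/n}+Krk^2/n\Big)\le\mu^2/40 .$$
Apply (14) with $\Phi=T(Q)$, $\Phi_*=6rk$ and $y=\mu^2/40$.

**Part (b).** Put
$$\alpha=\frac{\lambda_{\max}(P)}{\min_id_i^2},\qquad\beta=\frac{\max_id_i^2}{\lambda_{\min}(P)} .$$
Suppose $\alpha\beta=\kappa(P)\kappa(D^2)\le k$. The rank bounds above and $n\ge4r$ give
$$\alpha,\beta\ge1,\qquad \mathrm{tr}P\ge\tfrac n2\min_id_i^2,\qquad \mathrm{tr}P^{-1}\ge\tfrac n2\min_id_i^{-2}.$$
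Hence $\nu\le2\max(\alpha,\beta)/n$, and $r\eta\le1$ for small $c$.

Let $X_+=1+T(Q)$ and $X_-=1+T(Q^{-T})$. Taking $\Omega=D^{\pm2}$ in (13) gives
$$X_+\le3r(\alpha+\log\beta),\qquad X_-\le3r(\beta+\log\alpha).$$
If $\alpha\ge\beta$, then $\beta+\log\alpha\le3\sqrt k$ and $\sqrt\alpha\,(\beta+\log\alpha)\le5k^{3/4}$. The other case is symmetric. The potential
$$\Phi=\frac{X_+X_-}{X_++X_-}\le\min(X_+,X_-)$$
therefore satisfies
$$\Phi\le9r\sqrt k,\qquad \sqrt{r\eta}\;\Phi\le C\sqrt{Kr^3/n}\;k^{3/4}.\tag{15}$$

Let $\chi_\pm,\zeta_\pm$ come from the two cases of Claim C.2. Put $\vartheta=\zeta_+/X_++\zeta_-/X_-$ and $\Delta_0=\mu^2/10$. Since $\|S\|\le2(1+T)$, we have $\mathbb E\vartheta\le C\mu\sqrt{r\eta}$. Moreover,
$$X_\pm'\ge(1-\vartheta)(X_\pm+\Delta_0\chi_\pm).$$

The function $\Phi$ is increasing and homogeneous of degree one in $(X_+,X_-)$. Adding $\Delta_0$ to the smaller argument raises it by at least $\Delta_0/6$. Adding $\Delta_0$ to either argument at most doubles it. Let $\chi$ be the indicator attached to the smaller argument. Then
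$$\Delta\Phi\ge\frac{\mu^2}{60}\chi-2\vartheta\Phi .$$
By (15) and the bound on $k$, the right side has mean at least $\mu^2/240$ when $c$ is small. Now (14), with $\Phi_*=9r\sqrt k$, completes the proof. ∎
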